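# Smallest Datasets with Prescribed Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The association rules between single items whose confidence exceeds a threshold $\gamma$ form a digraph. Lai, Endrullis and Moss (Proc. Amer. Math. Soc. 144, 2016) characterized these digraphs by means of exponentially large datasets, and asked how small the datasets can be. We answer their question up to absolute constants. For $n$ items, the worst case requires $\Theta\big(n^2/(\gamma(1-\gamma))\big)$ transactions, and a largest item support of $\Theta\big(n^2/(1-\gamma)+n/\gamma\big)$. They also asked which digraphs arise when confidence must equal a given value, or lie in a given interval. We characterize the first class, and show that recognizing the second is NP-hard for every interval $(\alpha,\beta)$ with $0<\alpha<\beta<1$.

## 1 Introduction

An association rule miner receives a dataset and reports the partial implications that hold in it with enough confidence. We study the opposite task: the rules are prescribed, and we want a dataset in which they hold and no others do. The task is already nontrivial for rules $u\to v$ between single items, which form a digraph. At threshold $1/2$, an arc says that most $u$ are $v$, and one speaks of *majority digraphs*.

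It is proved in [Lai et al., 2016] that, at any threshold $\gamma\in(0,1)$, a digraph arises in this way if and only if every directed cycle contains an arc whose reverse is also present. For $n$ items, the constructions given there use $O(n2^n)$ transactions at $\gamma=1/2$, and $O(n^24^n)$ for real thresholds near $1/2$. Section 5 of that paper leaves open the smallest size of the representing sets and of their union, as a function of $\gamma$ and $n$. It also asks which digraphs arise if an arc means that confidence equals $\gamma$, lies in an interval $(\alpha,\beta)$, or lies outside that interval. We know of no later progress on these questions.

A related idea appears in [Balcázar et al., 2010]. There, a rule is recognized as representative by enclosing the support of its antecedent between bounds computed from related supports (Proposition 6). The candidate antecedents of an itemset are then sorted by support, which cuts the range of thresholds into intervals where nothing changes (Section 3.3). A similar subdivision arises here in reverse. Once the threshold and the supports of the antecedents are fixed, the prescribed rules confine the support of each pair to an interval, which we call its *window*.

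The cut points of two items must be further apart the further apart the items are in the sorted list. This fact drives both of our size bounds. It lets a suitable digraph force large deviations among the supports of pairs, which only a large dataset can accommodate. It also leaves room for the errors of a rounding procedure, provided that the procedure respects the sorted list. The two bounds match up to absolute constants, for all $n\ge4$ and all $\gamma$.

For a confidence interval, each pair has five windows instead of three, and a one-way arc may point towards the less frequent item. We show that this choice can encode satisfiability. Hence no efficiently checkable obstruction, like the cycles above, can characterize these digraphs unless NP = coNP.

The realizability of *numerical* support constraints is known to be NP-complete [Pitowsky, 1991; Calders, 2008], but our inputs contain no numbers. The majority digraphs of voting theory, for which the analogous size problem was solved in [Erdős and Moser, 1964], are a different notion. Following [Lai et al., 2016], and unlike [Balcázar et al., 2010], we use unnormalized supports, a strict confidence bound, and no support threshold.

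Section 2 fixes notation and describes the windows. Section 3 proves the size bounds. Section 4 treats exact confidence and confidence intervals. Section 5 compares our construction with the earlier one, and Section 6 concludes.

## 2 Preliminaries

Let $V$ be a set of $n$ items. A *dataset* $\mathcal D$ is a finite multiset of nonempty subsets of $V$, called transactions. Let $A_v$ be the set of transactions that contain $v$, so that $|\mathcal D|=|\bigcup_vA_v|$. The *supports* are $s(v)=|A_v|$ and $s(uv)=|A_u\cap A_v|$. If $x_v$ is the indicator vector of $A_v$, then $s(uv)=\langle x_u,x_v\rangle$.

Our digraphs have no loops. A pair of vertices is *two-way* if it carries both arcs, and *empty* if it carries none. An arc is *one-way* if its reverse is absent. A *one-way cycle* is a directed cycle of one-way arcs.

We say that $\mathcal D$ *realizes* a digraph $G$ on $V$

- *above $\gamma$*, if $u\to v\iff s(uv)>\gamma s(u)$;
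- *exactly at $\gamma$*, if $u\to v\iff s(uv)=\gamma s(u)$;
- *in $(\alpha,\beta)$*, if $u\to v\iff \alpha s(u)<s(uv)<\beta s(u)$.

Here $u\neq v$, $0<\gamma<1$ and $0<\alpha<\beta<1$. In all three cases, the ends of a one-way arc $u\to v$ have different supports. The arc *ascends* if $s(u)<s(v)$, and *descends* otherwise.

### 2.1 Support Windows

The following resembles the subdivision of [Balcázar et al., 2010] for an itemset with two antecedents, solved for the support of the itemset. It is immediate from the definition, and the same three cases appear in the construction of [Lai et al., 2016].

**Proposition 1.** *Let $\mathcal D$ realize $G$ above $\gamma$, and let $s(u)\le s(v)$. Then:*

- *the pair is empty if $s(uv)\le\gamma s(u)$;*
- *it carries only $u\to v$ if $\gamma s(u)<s(uv)\le\gamma s(v)$;*
- *it is two-way if $\gamma s(v)<s(uv)$.*

In particular, all one-way arcs ascend, so there are no one-way cycles.

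**Example 1.** Take the transactions $abc,ab,bc,bc,c,c,c$ and $\gamma=1/2$. The cut points $\gamma s(a),\gamma s(b),\gamma s(c)$ are $1,2,3$. Since $s(ab)=2$, $s(bc)=3$ and $s(ac)=1$, the only arcs are $a\to b$ and $b\to c$.

For intervals, call two items *close* if their supports are positive and their ratio lies strictly between $\alpha/\beta$ and $\beta/\alpha$.

**Proposition 2.** *Let $\mathcal D$ realize $G$ in $(\alpha,\beta)$, and let $s(u)\le s(v)$.*

1. *The pair is two-way if and only if $\alpha s(v)<s(uv)<\beta s(u)$. In that case $u$ and $v$ are close.*
2. *If $u\to v$ is one-way, then $\alpha s(u)<s(uv)\le\alpha s(v)$.*
3. *If $v\to u$ is one-way, then $\beta s(u)\le s(uv)<\beta s(v)$.*
4. *For close items, the converses of 2 and 3 hold, and the pair is empty if and only if $s(uv)\le\alpha s(u)$ or $s(uv)\ge\beta s(v)$.*

*Proof.* Item 1 intersects the two defining intervals. In item 2 we have $s(uv)<\beta s(u)\le\beta s(v)$, so the reverse arc can only fail through $s(uv)\le\alpha s(v)$. Item 3 is symmetric. For close items the cut points satisfy $\alpha s(u)\le\alpha s(v)<\beta s(u)\le\beta s(v)$, which gives item 4. ∎

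## 3 Characterizing the Size of the Dataset

Let $N(n,\gamma)$ be the least number such that every $n$-vertex digraph without one-way cycles is realized above $\gamma$ with at most $N(n,\gamma)$ transactions. Define $S(n,\gamma)$ likewise, bounding $\max_v s(v)$ instead. These are the sizes of the union and of the sets in the question of [Lai et al., 2016].

**Theorem 1.** *For all $n\ge4$ and all real $\gamma\in(0,1)$, with absolute implied constants,*
$$N(n,\gamma)=\Theta\!\left(\frac{n^2}{\gamma(1-\gamma)}\right),\qquad S(n,\gamma)=\Theta\!\left(\frac{n^2}{1-\gamma}+\frac n\gamma\right).$$

The theorem follows from Propositions 3 and 4 below. For the lower bound at odd $n$, add an isolated vertex to the example on $n-1$ vertices.

### 3.1 A Digraph That Needs Many Transactions

For even $n\ge4$, let $G_n$ have vertices $1,\dots,n$ and one-way arcs $i\to i+1$. A pair $i,j$ with $j-i\ge2$ is two-way if $j-i$ is odd, and empty if $j-i$ is even. This digraph has no one-way cycle.

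**Proposition 3.** *If $\mathcal D$ realizes $G_n$ above $\gamma$, then*
$$|\mathcal D|\ge\frac{n^2}{70\,\gamma(1-\gamma)},\qquad \max_v s(v)\ge\frac1{34}\left(\frac{n^2}{1-\gamma}+\frac n\gamma\right).$$

*Proof.* Write $s_i$ and $s_{ij}$ for the supports, and let $W=\sum_is_i$. By Proposition 1,
$$0\le\gamma s_1<s_{12}\le\gamma s_2<s_{23}\le\dots<s_{n-1,n}\le\gamma s_n .$$
The numbers $s_{i,i+1}$ are therefore strictly increasing positive integers. Hence
$$\gamma s_j\ge j-1,\qquad \gamma(s_j-s_i)\ge j-i-1\quad(i<j).\tag{1}$$

We now use a signed sum of indicator vectors. This is a familiar device for intersection representations; compare the bounds for complete bipartite graphs in [Chung and West, 1994]. As $n$ is even, $\sum_{i,j}(-1)^{i+j}(s_i+s_j)=0$. Thus
$$0\le\Big\|\sum_i(-1)^ix_i\Big\|^2=(1-\gamma)W+\sum_{i<j}(-1)^{i+j}\big(2s_{ij}-\gamma s_i-\gamma s_j\big).$$

If $j-i$ is even, then $s_{ij}\le\gamma s_i$. If $j-i\ge3$ is odd, then $s_{ij}>\gamma s_j$. In both cases the term of the pair is at most $-\gamma(s_j-s_i)$.

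The term of a pair $i,i+1$ is at most $\gamma(s_{i+1}-s_i)$. These terms add up to at most $\gamma(s_n-s_1)$, which the pair $1,n$ cancels. We apply (1) to the other pairs. Since $\sum_{i<j}(j-i-1)=\binom n3$, we obtain
$$(1-\gamma)W\ge\binom n3-(n-2)=\frac{(n^2-4)(n-3)}6\ge\frac{n^3}{32}.\tag{2}$$
So $n^2/(1-\gamma)\le32s_n$. Also $n/\gamma\le\frac43s_n$ by (1). This proves the bound on supports.

For $|\mathcal D|$ we use the counting argument of [Corrádi, 1969]. One parity class $P$ has total support $W_P\ge W/2$, and all pairs within $P$ are empty. The Cauchy–Schwarz inequality, applied to $\sum_{i\in P}x_i$, gives
$$W_P^2\le|\mathcal D|\sum_{i,j\in P}\langle x_i,x_j\rangle\le|\mathcal D|\,W_P\,(1+\gamma n/2).$$
Hence $|\mathcal D|\ge W/(2+\gamma n)$.

By (1), $W\ge n(n-1)/(2\gamma)\ge3n^2/(8\gamma)$. Together with (2), this gives $2n^2/\gamma+n^3\le38W$, so that $n^2/\gamma\le38|\mathcal D|$. Finally, $s_n\le|\mathcal D|$, and therefore
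$$\frac{n^2}{\gamma(1-\gamma)}=\frac{n^2}\gamma+\frac{n^2}{1-\gamma}\le70|\mathcal D|.\qquad∎$$

### 3.2 Rounding Along the Sorted List

We shall construct the sets one at a time, first fractionally and then by rounding. The rounding is the method of [Beck and Fiala, 1981], with the constraints released in the order of the list. For a vector $y$, write $y(B)=\sum_{j\in B}y_j$.

**Lemma 1.** *Let $B_1,\dots,B_k\subseteq[m]$, and let $y\in[0,1]^m$ have integer sum $r$. There is a set $B\subseteq[m]$ of size $r$ with*
$$\big||B\cap B_i|-y(B_i)\big|\le k-i+2\qquad(1\le i\le k).$$

*Proof.* Start from $y$ and perform stages $i=1,\dots,k+1$. At stage $i$, consider the vectors of $[0,1]^m$ that agree with the current vector on its integral coordinates, and have the same sums as it over $[m],B_i,\dots,B_k$. They form a nonempty polytope. Move to one of its vertices. There are $k-i+2$ sum constraints, so the vertex has at most $k-i+2$ fractional coordinates.

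The sum over $B_i$ is preserved up to and including stage $i$. Afterwards only those fractional coordinates can change, each by less than 1 overall. After the last stage, at most one coordinate is fractional. Since the total is the integer $r$, none is. ∎

The fractional set will be a convex combination of the earlier sets and a constant vector. This is possible when all the requested intersections lie slightly above the value expected under independence.

**Lemma 2.** *Let $0<r\le m$ be integers and $b=r^2/m$. Suppose $T\ge n$ and $r-b\ge6nT$. Given numbers $e_{uv}\in[T,2T]$ for $1\le u<v\le n$, there are sets $B_1,\dots,B_n\subseteq[m]$ of size $r$ such that*
$$\big||B_u\cap B_v|-b-e_{uv}\big|\le v-u+1\qquad(u<v).$$

*Proof.* Choose any $B_1$ of size $r$, and suppose that $B_1,\dots,B_{v-1}$ have been chosen. For distinct $u,w<v$, put $E_{uw}=|B_u\cap B_w|-b$. The errors so far are at most $n\le T$, so $0\le E_{uw}\le3T$. Put $D=r-b$, and define
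$$F(\lambda)_u=\frac1D\Big(e_{uv}-\sum_{w<v,\ w\ne u}E_{uw}\lambda_w\Big)\qquad(u<v).$$

On the box $[0,2T/D]^{v-1}$, the inner sum lies between $0$ and $6nT^2/D\le T$. So $F$ maps the box into itself. It is a contraction in the maximum norm, with factor at most $3nT/D\le1/2$. Let $\lambda$ be its fixed point. Then $\lambda\ge0$ and $\Lambda:=\sum_w\lambda_w\le2nT/D\le1/3$. Consequently
$$y=(1-\Lambda)\frac rm\mathbf 1+\sum_{w<v}\lambda_w\mathbf 1_{B_w}\tag{3}$$
lies in $[0,1]^m$ and has sum $r$. For $u<v$,
$$y(B_u)=b+D\lambda_u+\sum_{w\ne u}E_{uw}\lambda_w=b+e_{uv}.$$
Lemma 1, with $k=v-1$, now provides $B_v$. ∎

### 3.3 An Algorithm for Every Confidence Threshold

Algorithm 1 places the cut points about five units apart. The window of a one-way pair then grows faster than the error in Lemma 2. As in [Lai et al., 2016], the supports of the items are made different by adding one-item transactions.

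---

**Algorithm 1** Dataset Generator

1. Input: a digraph $G$ on $n\ge2$ vertices without one-way cycles, and a threshold $\gamma$.
2. Number the vertices $1,\dots,n$ so that $u<v$ for every one-way arc $u\to v$.
3. Set $T=8n$, $r=\lceil48n^2/(1-\gamma)\rceil$, $m=\lceil r/\gamma\rceil$ and $b=r^2/m$.
4. For each $v$, set $\theta_v=9n+5v$ and $s_v=\lceil(b+\theta_v)/\gamma\rceil$.
5. For $u<v$, set $e_{uv}=8n$ if the pair is empty, $e_{uv}=\theta_u+(v-u)+2$ if it is one-way, and $e_{uv}=16n$ if it is two-way.
6. Construct $B_1,\dots,B_n$ as in Lemma 2.
7. For each $j\in[m]$, output the transaction $\{v\mid j\in B_v\}$, unless it is empty.
8. For each $v$, output $s_v-r$ copies of the transaction $\{v\}$.

---

**Proposition 4.** *Algorithm 1 outputs a dataset $\mathcal D$ that realizes $G$ above $\gamma$, with*
$$|\mathcal D|\le\frac{63\,n^2}{\gamma(1-\gamma)},\qquad\max_vs(v)\le48\left(\frac{n^2}{1-\gamma}+\frac n\gamma\right).$$

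*Proof.* We have $0\le\gamma r-b=r(\gamma m-r)/m<1$. Thus $r-b\ge(1-\gamma)r\ge6nT$. All the $e_{uv}$ lie in $[8n,16n]$, so Lemma 2 applies. Also $b+\theta_v>\gamma r$, so $s_v\ge r$ and step 8 is well defined.

The output satisfies $s(v)=s_v$ and $s(uv)=|B_u\cap B_v|$, and
$$\theta_v\le\gamma s(v)-b<\theta_v+1,\qquad 9n<\theta_v\le14n.$$
Take $u<v$ and put $d=v-u$. Then $s(u)<s(v)$, and the error in Lemma 2 is at most $d+1\le n$.

- If the pair is empty in $G$, then $s(uv)-b\le9n<\theta_u$. So $s(uv)\le\gamma s(u)$.
- If it is one-way, then $\theta_u+1\le s(uv)-b\le\theta_u+2d+3\le\theta_v$. So $\gamma s(u)<s(uv)\le\gamma s(v)$.
- If it is two-way, then $s(uv)-b\ge15n\ge\theta_v+1$. So $s(uv)>\gamma s(v)$.

By Proposition 1, $\mathcal D$ realizes $G$. Moreover $s_v\le r+14n/\gamma+1$, which gives the bound on supports. Finally,
$$|\mathcal D|\le m+n\Big(\frac{14n}\gamma+1\Big)\le\frac{62n^2+n+2}{\gamma(1-\gamma)}\le\frac{63n^2}{\gamma(1-\gamma)}.\qquad∎$$

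This completes the proof of Theorem 1.

## 4 Characterizing Digraphs for Other Confidence Conditions

Size plays no role in this section, so a simpler construction suffices. It consists of common parts, private intersections and private points, as do the adjustments in [Lai et al., 2016].

**Lemma 3.** *Let $0<\alpha\le\beta<1$, and partition $V$ into blocks. There is $\varepsilon>0$ with the following property. Let $\sigma_u$ be rationals at distance less than $\varepsilon$ from 1. Let $\sigma_{uv}=\sigma_{vu}$ be rationals at distance less than $\varepsilon$ from $\beta$ for pairs inside a block, and from $\alpha$ for the other pairs. Then, for some $M>0$, there is a dataset with $s(u)=M\sigma_u$ and $s(uv)=M\sigma_{uv}$ for all $u\ne v$.*

*Proof.* Take $\varepsilon<\min\{\alpha/2,(1-\beta)/(3n)\}$. Choose rationals $a\le b$ with $a\in(\alpha-2\varepsilon,\alpha-\varepsilon)$ and $b\in(\beta-2\varepsilon,\beta-\varepsilon)$. We assign weights to transactions, adding them when transactions coincide.

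Give $V$ weight $a$, and each block weight $b-a$. Give $\{u,v\}$ weight $\sigma_{uv}-b$ if it lies inside a block, and $\sigma_{uv}-a$ otherwise. These last weights lie in $(0,3\varepsilon)$. Every pair now has the required weighted support, and each item $u$ has weighted support below $\beta-\varepsilon+3n\varepsilon<\sigma_u$. Give $\{u\}$ the missing weight, and clear denominators. ∎

### 4.1 Exact Confidence

**Theorem 2.** *For rational $\gamma$, a digraph is realizable exactly at $\gamma$ if and only if no one-way arc joins two vertices that are connected by a path of two-way pairs. For irrational $\gamma$, it is realizable if and only if every out-degree is $0$ or $n-1$.*

*Proof.* A two-way pair has $\gamma s(u)=s(uv)=\gamma s(v)$, whereas the ends of a one-way arc have different supports. So the first condition is necessary.

Conversely, assume that condition, and let $\gamma$ be rational. Choose rationals $\sigma_u$ sufficiently near 1, equal exactly when the vertices are connected by two-way pairs. Set $\sigma_{uv}=\gamma\sigma_u$ whenever $u\to v$. This is consistent on two-way pairs, and creates no reverse arc on one-way pairs. For an empty pair, choose a rational near $\gamma$ other than $\gamma\sigma_u$ and $\gamma\sigma_v$. Now apply Lemma 3 with $\alpha=\beta=\gamma$.

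For irrational $\gamma$, the equation $s(uv)=\gamma s(u)$ holds exactly when $s(u)=0$, and the items of support 0 can be chosen freely. ∎

### 4.2 Confidence Intervals

**Theorem 3.** *For all fixed reals $0<\alpha<\beta<1$, deciding whether a digraph is realizable in $(\alpha,\beta)$ is NP-hard. For rational $\alpha$ and $\beta$, it is NP-complete.*

Fix $\alpha$ and $\beta$, and put $q=\beta/\alpha$. We begin with a sufficient condition for realizability.

**Proposition 5.** *Suppose that the vertices of $G$ can be linearly ordered and partitioned into blocks so that one-way arcs inside a block go down in the order, and all other one-way arcs go up. Then $G$ is realizable in $(\alpha,\beta)$.*

*Proof.* Number the vertices in that order, and put $\sigma_u=1+\delta u$ for a small rational $\delta>0$. For $u<v$, the cut points $\alpha\sigma_u<\alpha\sigma_v<\beta\sigma_u<\beta\sigma_v$ delimit five windows. By Proposition 2 they mean, from left to right: empty, only $u\to v$, two-way, only $v\to u$, empty.

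Let $\varepsilon$ be as in Lemma 3. For small $\delta$, each of the first three windows contains a rational at distance less than $\varepsilon$ from $\alpha$. Each of the last three contains one at distance less than $\varepsilon$ from $\beta$. So every pair has a value in its required window that Lemma 3 accepts. ∎

Next we need a gadget that forces many ascending arcs. A *grid* has vertices $(i,j)$, where $i$ is the row and $j$ the column. For $j<j'$, it has the one-way arcs
$$(i,j)\to(i',j')\quad\text{for }i\ne i',\qquad\text{and}\qquad(i,j')\to(i,j).$$
Pairs within a column are two-way. The following lemma is in the spirit of the lexicographic Ramsey theorem of [Fishburn and Graham, 1993].

**Lemma 4.** *For all $c$ and $\ell$ there is a grid with the following property. For every realization and every colouring of the vertices with $c$ colours, some $\ell$ vertices of one colour are pairwise joined by ascending one-way arcs.*

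*Proof.* Take $k=c\ell^2$ columns and $\ell c2^k$ rows. Each row has $\ell^2$ vertices of one colour, and their supports are distinct. By [Erdős and Szekeres, 1935], $\ell$ of them have supports that are monotone in the column index. If the supports decrease in some row, those vertices suffice.

Otherwise, by the pigeonhole principle, $\ell$ rows have increasing sequences of the same colour on the same columns $j_1<\dots<j_\ell$. For $h=1,\dots,\ell$, let $i_h$ minimize $s(i,j_h)$ among those of the $\ell$ rows not yet used. Then
$$s(i_h,j_h)\le s(i_{h+1},j_h)<s(i_{h+1},j_{h+1}).$$
The vertices $(i_h,j_h)$ lie in distinct rows, and their columns and supports both increase. They are as required. ∎

A *skeleton* $H$ is a digraph with at least two nodes, each marked *rigid* or *flexible*. A pair of nodes is *special* if it is not two-way. We require two properties:

- some rigid node $Z$ belongs to no special pair;
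- each flexible node $X$ has three rigid *guards* with one-way arcs $P_1\to P_2\to P_3$, where the pair $X,P_2$ is empty and the pairs $X,P_1$ and $X,P_3$ are two-way.

The digraph $G(H)$ replaces each node by a class of vertices. A rigid class is a grid, and all pairs within a flexible class are two-way. Vertices in different classes are related as their nodes are.

**Lemma 5.** *For all $d$ and $t$ there are class sizes, depending only on $d,t,\alpha,\beta$, with the following property. Suppose that each node of $H$ lies in at most $d$ special pairs, and that $\mathcal D$ realizes $G(H)$ in $(\alpha,\beta)$. Then there are a rescaling $\sigma=s/s_0$ of the supports and a sample of $t$ vertices from each class such that:*

1. *all $\sigma(u)$ lie in $[q^{-2},q^2]$, and within a sample they differ by at most $1/t$;*
2. *the vertices of a rigid sample are pairwise joined by ascending one-way arcs;*
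3. *for each special pair of nodes, as $u$ and $v$ range over the two samples, $\sigma(uv)$ varies by at most $1/t$ and the sign of $\sigma(u)-\sigma(v)$ is constant.*

*Proof.* Let $s_0$ be the support of a vertex in the class of $Z$. Every vertex is joined to that one by a path of at most two two-way pairs. By Proposition 2, $s_0>0$ and $q^{-2}\le\sigma(u)\le q^2$.

Colour $u$ by $\lfloor t\sigma(u)\rfloor$. For any prescribed $\ell$, large enough classes contain $\ell$ vertices that satisfy 1 and 2. This follows from Lemma 4 for rigid classes, and from the pigeonhole principle for flexible ones.

For each special pair of nodes, colour the pairs $u,v$ between their classes by $\lfloor t\sigma(uv)\rfloor$ and by the sign of $\sigma(u)-\sigma(v)$. This uses at most $3(tq^2+1)$ colours. The bipartite Ramsey theorem [Graham et al., 1990] states that, for a fixed number of edge colours and any $h$, every sufficiently large balanced complete bipartite graph contains a monochromatic $K_{h,h}$.

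Split the special pairs greedily into at most $2d$ matchings, and apply that theorem to one matching at a time. Each class is shrunk at most $2d$ times. So a value of $\ell$ depending only on $d,t,q$ leaves $t$ vertices in every class. ∎

By property 3, each one-way arc of $H$ either ascends between all the sampled vertices or descends between all of them. We say accordingly that the arc of $H$ ascends or descends.

**Proposition 6.** *If $t$ is large enough in terms of $\alpha$ and $\beta$, then, in the situation of Lemma 5:*

1. *every one-way arc of $H$ with a rigid end ascends;*
2. *if three nodes are pairwise joined by one-way arcs and two of these descend, so does the third.*

*Proof.* Here $o(1)$ denotes a quantity bounded by a function of $t,\alpha,\beta$ alone, which tends to 0 as $t\to\infty$. In particular, the bound does not depend on $H$ or $\mathcal D$.

For a node $X$, let $c_X$ be the average of the vectors $x_u/\sqrt{s_0}$ over its sample, and let $\sigma_X$ be the average of the $\sigma(u)$. Thus $\|c_X\|\le q$. Put $\mu=\sigma_Z\ge q^{-2}$.

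The diagonal terms contribute at most $q^2/t$ to $\|c_X\|^2$. Bounding the other terms by Proposition 2, we get
$$\|c_X\|^2\le\alpha\sigma_X+o(1)\ \ (X\text{ rigid}),\qquad\|c_X\|^2\le\beta\sigma_X+o(1)\ \ (X\text{ flexible}).\tag{4}$$
Every $X\neq Z$ forms a two-way pair with $Z$, so
$$\alpha\max(\sigma_X,\mu)\le\langle c_X,c_Z\rangle\le\beta\min(\sigma_X,\mu).\tag{5}$$

*Rigid nodes.* For rigid $X\ne Z$, (4) and (5) give
$$\|c_X-c_Z\|^2\le-\alpha|\sigma_X-\mu|+o(1).$$
Hence $\sigma_X=\mu+o(1)$ and $\|c_X-c_Z\|=o(1)$.

*Arcs.* Consider a one-way arc between nodes $X,Y$ with $\sigma_X,\sigma_Y=\mu+o(1)$. By Proposition 2,
$$\langle c_X,c_Y\rangle=\begin{cases}\alpha\mu+o(1)&\text{if the arc ascends,}\\ \beta\mu+o(1)&\text{if it descends.}\end{cases}\tag{6}$$
If one end is rigid, (4) gives $\langle c_X,c_Y\rangle\le\sqrt{\alpha\beta}\,\mu+o(1)$. Since $\sqrt{\alpha\beta}<\beta$, the arc ascends when $t$ is large. This already applies to all one-way arcs between rigid nodes.

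*Flexible nodes.* Let $X$ be flexible. Take sampled vertices $u,p_1,p_2,p_3$ from $X$ and its guards. We have just shown that $s(p_1)<s(p_2)<s(p_3)$. As $u$ is close to both $p_1$ and $p_3$, it is close to $p_2$. The pair $u,p_2$ is empty, so Proposition 2 yields
$$\sigma(up_2)\le\alpha\min(\sigma_X,\mu)+o(1)\quad\text{or}\quad\sigma(up_2)\ge\beta\max(\sigma_X,\mu)-o(1).$$
On the other hand, by property 3 of Lemma 5,
$$\sigma(up_2)=\langle c_X,c_{P_2}\rangle+o(1)=\langle c_X,c_Z\rangle+o(1).$$
Comparing either alternative with (5) gives $\sigma_X=\mu+o(1)$. The paragraph on arcs therefore applies to every one-way arc of $H$, which proves claim 1.

For claim 2, suppose that the arcs between $X,Y$ and between $Y,X'$ descend. By (4) and (6), $\|c_X-c_Y\|=o(1)$. Thus
$$\langle c_X,c_{X'}\rangle=\langle c_Y,c_{X'}\rangle+o(1)=\beta\mu+o(1).$$
By (6), the arc between $X$ and $X'$ descends. ∎

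*Proof of Theorem 3.* Satisfiability is NP-complete for formulas with three literals per clause and at most four occurrences of each variable [Tovey, 1984]. Given such a formula, we build a skeleton. A *link* $X\Rightarrow Y$ stands for a new rigid node $R$ with one-way arcs $X\to R\to Y$. All the arcs listed below are one-way.

- For each occurrence $o$ of a literal, take flexible nodes $a_o,b_o$ and the arc $a_o\to b_o$.
- For each clause, with occurrences $o_1,o_2,o_3$, add the links $b_{o_1}\Rightarrow a_{o_2}$, $b_{o_2}\Rightarrow a_{o_3}$ and $b_{o_3}\Rightarrow a_{o_1}$.
- For each ordered pair $o,o'$ of occurrences of complementary literals, take a flexible node $p_{oo'}$. Add the arcs $b_o\to p_{oo'}\to a_o$, and the links $p_{oo'}\Rightarrow a_o$ and $p_{oo'}\Rightarrow b_{o'}$.

Add $Z$, and three new guards for each flexible node. Make all remaining pairs two-way. Each node lies in a number of special pairs bounded by an absolute constant. With $t$ from Proposition 6, the class sizes of Lemma 5 are constants, so $G(H)$ is computable in polynomial time.

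Suppose that $G(H)$ is realizable. Both arcs of every link ascend, by Proposition 6. So the arc $p_{oo'}\to a_o$, which is parallel to a link, ascends too. Every one-way cycle of $H$ contains a descending arc, as we see by taking one sampled vertex per node. Call $o$ *chosen* if $a_o\to b_o$ descends. The cycle of each clause shows that the clause has a chosen occurrence.

Assume that complementary occurrences $o,o'$ are both chosen. The cycle
$$b_o\to p_{oo'}\Rightarrow b_{o'}\to p_{o'o}\Rightarrow b_o$$
contains a descending arc, which by symmetry we may take to be $b_o\to p_{oo'}$. Then the triangle on $a_o,b_o,p_{oo'}$ has exactly two descending arcs, contradicting Proposition 6. Hence the chosen literals can all be made true, and the formula is satisfiable.

Conversely, fix a satisfying assignment. Order the flexible nodes in four consecutive groups:

1. the nodes $p_{oo'}$ with $o$ false;
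2. the nodes $b_o$ with $o$ true;
3. the nodes $p_{oo'}$ with $o$ true;
4. all nodes $a_o$, and the nodes $b_o$ with $o$ false.

The cycle of each clause has a node in group 2. So the arcs and links within group 4 form disjoint paths, and we order that group along them. Every link now goes up, and we insert its rigid node between its ends. We put $Z$ and the guards last, with each triple of guards in its own order.

The only one-way arcs that go down are $a_o\to b_o$ for true $o$, and $b_o\to p_{oo'}$ for false $o$. For true $o$, merge the classes of $a_o$ and $b_o$ into a block. For false $o$, merge the classes of $b_o$ and of all the $p_{oo'}$ into a block. Every other flexible class is a block on its own. Order each grid by columns, and make each of its rows a block. Break all remaining ties arbitrarily. A one-way arc of $G(H)$ now goes down exactly when it lies inside a block, so $G(H)$ is realizable by Proposition 5. This proves NP-hardness.

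Membership in NP follows by the standard argument of [Georgakopoulos et al., 1988]. By Carathéodory's theorem, the supports of all items and pairs of a dataset are reproduced by nonnegative weights on at most $n(n+1)/2$ transactions. Guess these transactions and, for each absent arc, which of its two inequalities fails. What remains is a homogeneous system of strict and weak linear inequalities in the weights. For rational $\alpha,\beta$, its solvability can be tested in polynomial time, and if it is solvable then it has an integer solution. ∎

As noted in [Lai et al., 2016], requiring confidence *outside* $(\alpha,\beta)$ merely complements the digraph. Theorem 3 therefore holds for that variant as well.

## 5 Comparison with the Earlier Construction

At $\gamma=1/2$, the bound in [Lai et al., 2016] has leading term $3n2^n$, while Proposition 4 gives $252n^2$. Table 1 evaluates these two formulas. Its entries are not experimental measurements.

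**Table 1.** Upper bounds on the number of transactions at $\gamma=1/2$

| Items | Lai et al. (leading term) | Algorithm 1 |
|---|---|---|
| 10 | 30,720 | 25,200 |
| 20 | 62,914,560 | 100,800 |
| 40 | about $1.3\cdot10^{14}$ | 403,200 |

The improvement carries over to the Boolean logic of "most $X$ are $Y$", which motivated that paper. Given a model of a sentence with $n$ symbols, we may apply Algorithm 1 to the digraph of its nonempty symbols and leave the others empty. This preserves the truth value of every atomic sentence. So every satisfiable sentence has a model with $O(n^2)$ elements. The sentence that describes $G_n$ shows that this order is optimal.

## 6 Conclusions

We have determined, up to absolute constants and uniformly in the threshold, how many transactions and how large a support are needed to realize prescribed rules between single items. The lower bound comes from one explicit digraph for each even $n$, and a single dataset attains both upper bounds.

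We have also characterized the digraphs of exact confidence. For confidence intervals our answer is negative. No characterization can be tested in polynomial time unless P = NP, and none by polynomially verifiable obstructions exists unless NP = coNP.

We have not optimized the constants in Theorem 1, and we do not know whether $N(n,\gamma)/n^2$ converges. The corresponding size problem for rules with several items on each side is left for further work.
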